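# Can Evolutionary $k$-Center Clustering Do Without Distances?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary algorithms are meant to need nothing but objective values. However, their known 2-approximation guarantee for $k$-center clustering uses a fitness function that also reads the distances between centers. This paper determines what can be guaranteed from objective values alone, and shows that the optimal polynomial-time ratio is exactly 3. A (1+1)-EA attains this ratio from any initial solution, whereas the best previous guarantee that we know of in this model is $2k$. Conversely, unless NP = RP, no polynomial-time black-box algorithm achieves a ratio below 3, even with any constant multiple of $k$ centers. The barrier arises only when limited access and limited time are combined: reading the distances gives ratio 2, and polynomially many objective values identify an optimal solution if computation is free. We also give a black-box 2-approximation in fixed-parameter time, and determine, up to a polynomial factor, the cost of limiting the size of the evaluated sets.

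## I. Introduction

Given $n$ points in a metric space, $k$-center clustering asks for a set $X$ of $k$ of them that minimizes the covering radius $f(X)=\max_v d(v,X)$. A greedy algorithm achieves approximation ratio 2 [1], which is optimal unless P = NP [2]. Qian [3] proved that the GSEMO, a simple multi-objective evolutionary algorithm (EA), also achieves ratio 2, within $O(k^2n)$ expected iterations.

There is a notable difference among the fitness functions in [3]. For $k$-median and $k$-means, the GSEMO is guided by the clustering objective itself. For $k$-center, it maximizes
$$\min_{u,v\in X,\ u\ne v}d(u,v)-f(X), \tag{1}$$
whose first term requires access to the metric. This raises the question of whether that access is needed. What can an EA, or any other algorithm, guarantee for $k$-center if it can only evaluate $f$?

In this paper, we show that the answer is 3. For the upper bound, we let a (1+1)-EA evolve a partition of the points into $k+1$ classes, and score each class by the objective value of its complement. One class is then discarded, and each of the others supplies a center. This achieves ratio 3 within $O(k^2n^4)$ expected iterations, using only comparisons between values of $f$ (Theorem 1).

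Our main result is the matching lower bound (Theorem 2). Unless NP = RP, no polynomial-time algorithm that sees only values of $f$ achieves a ratio below 3, even with $ck$ centers for an arbitrary constant $c$. Thus, no choice of representation, variation or selection can make up for the first term of Eq. (1).

Neither of the usual lower-bound methods can prove this. A reduction that writes down a metric cannot go beyond ratio 2. A bound on the number of evaluations cannot go beyond ratio 1, because $O(n^3)$ evaluations suffice to find an optimum. Our reduction instead answers evaluations for a metric that it cannot construct: the metric depends on a satisfying assignment of the input formula, while the answers do not.

We complete the picture in two directions. Given time $(2k)^k n^{O(1)}$, a black-box algorithm does achieve ratio 2 (Theorem 3). On the other hand, it is essential to evaluate sets much larger than $k$, which the GSEMO of [3] discards. If only sets of size at most $b$ are evaluated, then any finite ratio requires about $\binom{n}{k-1}/\binom{b}{k-1}$ evaluations, and this is tight up to a polynomial factor (Theorem 4).

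The closest earlier result that we know of concerns reverse greedy, which starts with all points as centers and repeatedly deletes the one whose removal costs least. It uses only values of $f$, and Hershkowitz and Kehne [4] showed that its ratio lies between $2k-2$ and $2k$. Clustering with noisy distance or distance-comparison oracles [5], [6] is a different setting, as those queries name the pairs of points to be measured. The number 3 is also the threshold for $k$-supplier [7], and our upper bound uses the same disjoint-ball geometry. However, the hardness of $k$-supplier holds for known distances and relies on forbidding some points as centers, so it does not transfer to $k$-center. Other borrowed ideas are credited where they are used.

Section II gives the definitions. Section III analyzes the (1+1)-EA, and Section IV proves the lower bound. Sections V and VI treat longer running times and size limits, respectively. Section VII concludes.

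## II. Preliminaries

### A. $k$-Center Clustering

Let $[m]=\{1,\dots,m\}$. A set *hits* a family if it intersects every member of the family.

**Definition 1 ($k$-Center Clustering).** Let $d$ be a metric on a set $\mathcal D$ of $n$ points, and let $1\le k<n$. For $X\subseteq\mathcal D$, put
$$d(v,X)=\min_{u\in X}d(v,u),\qquad f(X)=\max_{v\in\mathcal D}d(v,X),$$
with $d(v,\emptyset)=\infty$. The task is to minimize $f(X)$ subject to $|X|\le k$. The minimum is denoted by $\mathrm{OPT}$.

Distances are rationals of polynomial bit length. The formulation in [3] takes $\mathcal D\subseteq\mathbb R^l$ with an arbitrary metric. This is no restriction, since every finite metric embeds isometrically in $\ell_\infty^n$. We write $B^\circ(v,r)=\{u\in\mathcal D: d(u,v)<r\}$ for the open ball.

### B. Black-Box Algorithms

We use the time-restricted black-box model of Droste, Jansen and Wegener [8]; see also the survey [9].

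**Definition 2 (Black-Box Algorithm).** A black-box algorithm is given $n$ and $k$, and knows the points only by their indices. It may be randomized, and may adaptively evaluate $f(X)$ for any $X\subseteq\mathcal D$. Its running time counts both the evaluations and all other computation.

### C. (1+1)-EA

Algorithm 1 is the (1+1)-EA on strings of labels. It is stated for a set $F\subseteq\mathcal D$ of candidate centers with $|F|\ge k$. The main case is $F=\mathcal D$, and proper subsets are needed only in Section VI. The fitness $g$ and the decoding $X(\cdot)$ are defined in the next section.

**Algorithm 1: (1+1)-EA**

1. Start from any $z\in[k+1]^F$.
2. Copy $z$ to $z'$. Independently with probability $1/|F|$, replace each label of $z'$ by a uniformly random different label.
3. If $g(z')\ge g(z)$, set $z\leftarrow z'$. Go to step 2.

When stopped, the algorithm returns the set $X(\cdot)$ of smallest $f$ value among all the strings generated.

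## III. Theoretical Analysis of the (1+1)-EA for $k$-Center Clustering

A string $z$ partitions $F$ into classes $Y_1,\dots,Y_{k+1}$, some of which may be empty. Define the *depth* of $Y\subseteq F$ as
$$h(Y)=f(F\setminus Y).$$
Depth is nondecreasing under inclusion. Let $\rho(z)$ be the smallest depth of a class, and let $m(z)$ be the number of classes of that depth. Let $Y_{i^*}$ be a largest such class, with ties broken by index. The fitness, compared lexicographically, is
$$g(z)=\big(\rho(z),\,-m(z),\,|Y_{i^*}|\big). \tag{2}$$
The set $X(z)$ consists of the first point of every nonempty class other than $Y_{i^*}$, so $|X(z)|\le k$. An iteration takes $k+2$ evaluations, all on subsets of $F$.

Let $\mathrm{OPT}_F$ be the smallest $f$ value of a $k$-subset of $F$. Call $z$ a *local optimum* if no change of a single label strictly increases $g$. Lemma 1 shows that every local optimum gives ratio 3. It combines the pigeonhole bound of [1] with the geometry of [7].

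**Lemma 1.** Every string $z$ satisfies $\rho(z)\le\mathrm{OPT}_F$. Every local optimum satisfies $f(X(z))\le3\rho(z)$.

*Proof.* An optimal $k$-subset $O$ of $F$ misses one of the $k+1$ classes, say $Y_i$. Then $h(Y_i)\le f(O)$, which proves the first claim.

Let $z$ be a local optimum and $\rho=\rho(z)$. Fix a nonempty class $Y_i$ with $i\ne i^*$, and choose $v\in\mathcal D$ with $d(v,F\setminus Y_i)=h(Y_i)$. Suppose that some $u\in Y_i$ has $d(v,u)>\rho$, and move $u$ to $Y_{i^*}$. We have
$$\min\{h(Y_i),d(v,u)\}\le h(Y_i\setminus\{u\})\le h(Y_i).$$
Hence class $i$ keeps depth at least $\rho$, and has depth exactly $\rho$ after the move if and only if it did before.

If class $i^*$ keeps depth $\rho$, the first two entries of $g$ are unchanged and the third increases. If class $i^*$ becomes deeper, then either $\rho$ increases, or $\rho$ is unchanged and $m$ decreases. Each case contradicts local optimality.

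Thus, all of $Y_i$ lies within $\rho$ of $v$, and $Y_i$ has diameter at most $2\rho$. Since $h(Y_{i^*})=\rho$, every point of $\mathcal D$ is within $\rho$ of some class other than $Y_{i^*}$. It is therefore within $3\rho$ of the center taken from that class. ∎

**Theorem 1.** From any initial string, the (1+1)-EA using Eq. (2) finds a set $X$ with $|X|\le k$ and $f(X)\le3\cdot\mathrm{OPT}_F$ within $O(k^2n^4)$ expected iterations. For $F=\mathcal D$, this is a 3-approximation for $k$-center clustering.

*Proof.* The value $\rho(z)$ is finite, so it equals $d(u,v)$ for some $u,v\in\mathcal D$. Hence $g$ takes at most $n^2(k+1)(n+1)$ values, and it never decreases. Unless $z$ is a local optimum, some change of one label increases $g$. An iteration makes exactly this change with probability
$$\frac1{k|F|}\Big(1-\frac1{|F|}\Big)^{|F|-1}\ge\frac1{\mathrm ekn}.$$
A local optimum is thus reached within $\mathrm ek(k+1)n^3(n+1)$ expected iterations, and Lemma 1 applies. ∎

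## IV. Theoretical Analysis of Polynomial-Time Black-Box Algorithms

We now show that ratio 3 is optimal. Throughout this section, $\varphi$ is a 3-CNF formula.

The idea is that evaluations reveal balls as sets of points, but need not reveal their centers. (Recovering a graph from its unlabeled neighborhoods is known as the star system problem [10].) We build a fixed family of balls and let a satisfying assignment decide which point is the center of each. The hidden centers obstruct the greedy algorithm of [1]. Two further covering problems obstruct the other ways of hitting the balls. We first prepare these covering problems, and then construct the metric.

### A. Covering Problems

We use two published results. The first is the hardness of label cover.

**Lemma 2 ([11], [12]; bounded-degree form in [13]).** For every $\gamma>0$, there are integers $q\ge2$ and $\Delta\ge1$ such that the following can be computed from $\varphi$ in polynomial time: a $\Delta$-regular graph on a vertex set $V$, and maps $\pi_{xx'},\pi_{x'x}:[q]\to[q]$ for each edge $\{x,x'\}$. Say that $\sigma:V\to[q]$ satisfies this edge if $\pi_{xx'}(\sigma(x))=\pi_{x'x}(\sigma(x'))$.

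1. If $\varphi$ is satisfiable, some $\sigma$ satisfies all edges.
2. Otherwise, every $\sigma$ satisfies at most a $\gamma$ fraction of the edges.

The usual statement has a bipartite graph with a constant degree on each side. To make it regular, replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. Choosing one random copy of each vertex shows that item 2 is preserved.

The second result is the hardness of hypergraph vertex cover, in its unweighted form. Chuzhoy et al. [15] also used it, in a different layered construction, for asymmetric $k$-center.

**Lemma 3 (Section 4 of [14]).** For every $\eta>0$, there is an integer $t$ such that a hypergraph $(S,E)$ with nonempty edges of size at most $t$ can be computed from $\varphi$ in polynomial time, with the following properties.

1. If $\varphi$ is satisfiable, some set of at most $\eta|S|$ vertices hits $E$.
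2. Otherwise, every set of at least $\eta|S|$ vertices contains an edge.

Call the elements of $V$ *variables*, and those of $V\times[q]$ *literals*. A *clause* consists of two distinct variables $x,x'$ and two sets $I_x,I_{x'}\subseteq[q]$. Its literals are the elements of $(\{x\}\times I_x)\cup(\{x'\}\times I_{x'})$. Lemma 4 is the set cover reduction of Lund and Yannakakis [16], in the form that we need.

**Lemma 4.** For every integer $\ell\ge1$, there are integers $q\ge2$ and $\mu\ge1$ such that a set $V$ of variables and a list $\mathcal C$ of $\mu|V|$ clauses can be computed from $\varphi$ in polynomial time, with the following properties.

1. If $\varphi$ is satisfiable, there is $\sigma:V\to[q]$ such that every clause has *exactly one* literal of the form $(x,\sigma(x))$.
2. Otherwise, let $V'\subseteq V$ with $|V'|\ge3|V|/4$, and let $\Lambda\subseteq V\times[q]$ contain at most $\ell$ literals of each $x\in V'$. Then at least $|V|/8$ clauses have both variables in $V'$ and no literal in $\Lambda$.

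Moreover, $|V|$ can be made a multiple of any given polynomially bounded positive integer.

*Proof.* Apply Lemma 2 with $\gamma=1/(4\ell^2)$. Taking disjoint copies of the graph preserves both of its properties and gives the last assertion. For every edge $\{x,x'\}$, with its ends in a fixed order, and every $J\subseteq[q]$, create the clause
$$I_x=\pi_{xx'}^{-1}([q]\setminus J),\qquad I_{x'}=\pi_{x'x}^{-1}(J).$$
Thus $\mu=\Delta2^{q-1}$. Item 1 holds because the common value $\pi_{xx'}(\sigma(x))=\pi_{x'x}(\sigma(x'))$ lies in exactly one of $J$ and $[q]\setminus J$.

For item 2, put $L_x=\{a:(x,a)\in\Lambda\}$. By regularity, at least half of the edges lie inside $V'$. Call such an edge *consistent* if $\pi_{xx'}(L_x)\cap\pi_{x'x}(L_{x'})\ne\emptyset$. Labeling each $x\in V'$ by a random element of $L_x$ (arbitrarily if $L_x=\emptyset$) satisfies each consistent edge with probability at least $1/\ell^2$. So at most a $\gamma\ell^2=1/4$ fraction of all edges are consistent.

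At least a quarter of the edges, that is, at least $\Delta|V|/8$, therefore lie inside $V'$ and are inconsistent. For each of them, the clause with $J=\pi_{xx'}(L_x)$ has no literal in $\Lambda$. ∎

Lemma 5 combines Lemmas 3 and 4. Each variable of the final instance will receive its own copy of the resulting structure.

**Lemma 5.** For every integer $C\ge1$, there is an integer $\ell\ge1$ such that the following can be computed from $\varphi$ in polynomial time: a hypergraph $(S,E)$ with nonempty edges, a set $H$ with subsets $H_s$ for $s\in S$, and an integer $1\le\kappa\le|S|$. Some element of $H$ belongs to no $H_s$, and the following hold.

1. If $\varphi$ is satisfiable, there are $S^*\subseteq S$ hitting $E$ and $H^*\subseteq H$ hitting $\{H_s:s\in S\}$, each of size at most $\kappa$.
2. Otherwise, take any $S'\subseteq S$ and $H'\subseteq H$, each of size at most $C\kappa$, and any list of at most $C\kappa$ edges, with repetitions allowed. Then there is an edge $e$ such that $e\cap S'=\emptyset$, $H_s\cap H'=\emptyset$ for all $s\in e$, and $e$ intersects at most $\ell$ entries of the list.

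*Proof.* Let $q_0,\mu_0$ be the constants of Lemma 4 for the parameter $4C$. Put $\nu=8(C+2)$ and $\eta=1/(\nu\mu_0)$. Apply Lemma 3 to obtain a hypergraph with $M$ vertices and edges of size at most $t$. Then apply Lemma 4 with parameter $4C$ to obtain $(V_0,\mathcal C_0)$ such that $\kappa=|V_0|$ is a multiple of $M$.

Let $(S,E)$ consist of $\nu\mu_0\kappa/M$ disjoint copies of the hypergraph. Both properties of Lemma 3 are preserved, and $\eta|S|=\kappa$. Since $|S|=\nu|\mathcal C_0|$, we can assign a clause of $\mathcal C_0$ to each $s\in S$, using every clause $\nu$ times. Let $H_s$ be the set of literals of that clause, and let $H$ be $V_0\times[q_0]$ together with one extra element. Item 1 follows from the first items of Lemmas 3 and 4.

For item 2, at most $\kappa/4$ variables have more than $4C$ literals in $H'$. By Lemma 4, at least $\nu\kappa/8=(C+2)\kappa$ vertices $s$ satisfy $H_s\cap H'=\emptyset$. At least $2\kappa$ of these lie outside $S'$. Any $\kappa$ vertices contain an edge, so we can greedily extract at least $\kappa/t$ disjoint edges from them.

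Each entry of the list intersects at most $t$ of these disjoint edges. One of the edges therefore intersects at most $C\kappa t/(\kappa/t)=Ct^2$ entries. Take $\ell=Ct^2$. ∎

### B. Points and Simulated Evaluations

Fix an integer $c\ge1$. Apply Lemma 5 with $C=8c$, and then apply Lemma 4 with the resulting $\ell$ to obtain $V$, $\mathcal C$ and $q$. We may assume $E\ne\emptyset$, since otherwise $\varphi$ is known to be satisfiable. Put
$$k=2\kappa|V|.$$

A *test* $T$ consists of a clause of $\mathcal C$, an edge $e_{T,x}\in E$ for each of its two variables $x$, and an index in $[ck+1]$. All such combinations are tests. We write $x\in T$ if $x$ is a variable of the clause, and $I_{T,x}$ for the corresponding subset of $[q]$.

The point set $\mathcal D$ has polynomial size $n>k$, and consists of:

- two points $p_{x,s}$ and $p'_{x,s}$ for each $x\in V$ and $s\in S$;
- a copy $H^x$ of $H$ for each $x\in V$, in which the copy of $H_s$ is denoted by $H^x_s$;
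- the set $K_T=\{(T,x,a):x\in T,\ a\in[q]\}$ for each test $T$.

In each case, we say that the point *belongs to* the variable $x$. For a test $T$, let
$$P_{T,x}=\{p_{x,s}:s\in e_{T,x}\},\qquad R_T=\bigcup_{x\in T}\ \bigcup_{s\in e_{T,x}}H^x_s.$$

We define two families, which will serve as balls of radius 1 and 2. The family $\mathcal B$ consists of all sets of the four forms
$$H^x,\qquad \{p_{x,s},p'_{x,s}\}\cup H^x_s,\qquad K_T\cup P_{T,x}\ \ (x\in T),\qquad K_T\cup R_T. \tag{3}$$
The family $\mathcal A$ has one member for each test:
$$
\begin{aligned}
A_T={}&K_T\cup R_T\cup\{p_{x,s},p'_{x,s}:x\in T,\ s\in e_{T,x}\}\\
&\cup\{(T',x,a)\in\mathcal D:x\in T,\ a\in I_{T,x},\ e_{T',x}\cap e_{T,x}\ne\emptyset\}.
\end{aligned}\tag{4}
$$
The reduction will answer evaluations by $\tilde f(\emptyset)=\infty$ and, for nonempty $X$,
$$
\tilde f(X)=\begin{cases}
0&\text{if }X=\mathcal D,\\
1&\text{if }X\ne\mathcal D\text{ and }X\text{ hits }\mathcal B,\\
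2&\text{if }X\text{ hits }\mathcal A\text{ but not }\mathcal B,\\
3&\text{otherwise.}
\end{cases}
$$

Let $\Lambda(X)=\{(x,a):(T,x,a)\in X\text{ for some }T\}$. Call $X$ a *certificate* if at least one of the following holds:

- **(C1)** $|X|\le ck$ and $X$ hits $\mathcal A$;
- **(C2)** $\Lambda(X)$ contains at most one literal of each variable and at least one literal of each clause.

Given $\varphi$, we can compute $\tilde f$ and recognize certificates in polynomial time. Lemma 6 shows that a certificate proves satisfiability.

**Lemma 6.** If $\varphi$ is unsatisfiable, there is no certificate.

*Proof.* Item 2 of Lemma 4, with $V'=V$, rules out (C2). For (C1), let $|X|\le ck=2c\kappa|V|$. We find a test $T$ with $A_T\cap X=\emptyset$.

Let $V'$ be the set of variables to which at most $C\kappa=8c\kappa$ points of $X$ belong. Then $|V'|\ge3|V|/4$. For each $x\in V'$, apply item 2 of Lemma 5 with:

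- $S'=\{s:p_{x,s}\in X\text{ or }p'_{x,s}\in X\}$;
- the set $H'\subseteq H$ corresponding to $X\cap H^x$;
- the list that has one entry $e_{T',x}$ for each point $(T',x,a)\in X$.

Denote the resulting edge by $e_x$, and put
$$\Lambda=\{(x,a):x\in V'\text{, and some }(T',x,a)\in X\text{ has }e_{T',x}\cap e_x\ne\emptyset\}.$$
This set has at most $\ell$ literals of each variable. By Lemma 4, some clause has both its variables $x,x'$ in $V'$ and no literal in $\Lambda$.

There are $ck+1$ tests with this clause and the edges $e_x,e_{x'}$. Their sets $K_T$ are disjoint, so one of them has $K_T\cap X=\emptyset$. For this test, $X$ misses the second and third parts of Eq. (4) by the choice of $e_x$ and $e_{x'}$. A point of $X$ in the fourth part would give a literal of the clause in $\Lambda$. Hence $A_T\cap X=\emptyset$. ∎

### C. The Hidden Metric

Lemma 7 shows that, for a satisfiable formula, the simulated answers agree with a true $k$-center instance on every set that is not a certificate.

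**Lemma 7.** If $\varphi$ is satisfiable, there is a metric on $\mathcal D$ with nonzero distances in $\{1,2,3\}$ whose objective $f$ satisfies:

1. $\mathrm{OPT}=1$;
2. every $X$ with $f(X)<3$ hits $\mathcal A$;
3. $f(X)=\tilde f(X)$ for every $X$ that is not a certificate.

*Proof.* Take $\sigma$ from Lemma 4 and $S^*,H^*$ from Lemma 5. Call a point $(T,x,a)$ *true* if $a=\sigma(x)$, and *false* otherwise. Each $K_T$ has two true points and, as $q\ge2$, at least one false point. Let $G$ be the graph on $\mathcal D$ with exactly these edges:

- each $H^x$ and each $K_T$ is a clique;
- $p_{x,s}$ and $p'_{x,s}$ are adjacent to each other and to all of $H^x_s$;
- the true point $(T,x,\sigma(x))$ is adjacent to all of $P_{T,x}$;
- each false point of $K_T$ is adjacent to all of $R_T$.

*Step 1: $X$ dominates $G$ if and only if $X$ hits $\mathcal B$.* The four sets in Eq. (3) are the closed neighborhoods of, respectively, an element of $H^x$ lying in no $H^x_s$, the point $p'_{x,s}$, the point $(T,x,\sigma(x))$, and any false point of $K_T$. The remaining vertices are the other points of $H^x$ and the points $p_{x,s}$. Their closed neighborhoods contain a set of the first and second form, respectively. So hitting $\mathcal B$ is equivalent to hitting all closed neighborhoods.

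For each test $T$, let $x_T$ be the unique variable $x\in T$ with $\sigma(x)\in I_{T,x}$. Put
$$w_T=(T,x_T,\sigma(x_T)),\qquad W=\{w_T:T\text{ is a test}\}.$$

*Step 2: $A_T$ contains every vertex within two edges of $w_T$.* Write $x=x_T$. The closed neighborhood of $w_T$ is $K_T\cup P_{T,x}\subseteq A_T$. Every neighbor of a point of $K_T$ lies in one of the first three parts of Eq. (4).

For $s\in e_{T,x}$, the neighbors of $p_{x,s}$ are $p'_{x,s}$, the points of $H^x_s\subseteq R_T$, and the points $(T',x,\sigma(x))$ with $s\in e_{T',x}$. The last of these lie in the fourth part, because $\sigma(x)\in I_{T,x}$.

*Step 3: $w_{T'}\in A_T$ if and only if $w_T\in A_{T'}$.* Let $T'\ne T$ and $x=x_{T'}$. By Eq. (4), $w_{T'}\in A_T$ means that $x\in T$, that $\sigma(x)\in I_{T,x}$, and that $e_{T',x}\cap e_{T,x}\ne\emptyset$. By the uniqueness of $x_T$, the first two conditions say exactly that $x_T=x_{T'}$. The resulting condition is symmetric in $T$ and $T'$.

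*Step 4: the metric.* For distinct $u,v$, define
$$
d(u,v)=\begin{cases}
1&\text{if }u,v\text{ are adjacent in }G,\\
3&\text{if, for some }T\text{, one of them is }w_T\text{ and the other is outside }A_T,\\
2&\text{otherwise.}
\end{cases}
$$
By Step 2, a pair in the second case is not adjacent and has no common neighbor. Thus $d$ is well defined, and no triangle has side lengths $1,1,3$. No other triple from $\{1,2,3\}$ violates the triangle inequality, so $d$ is a metric.

By Step 3, the points within distance 2 of $w_T$ are exactly those of $A_T$. Also, any two points outside $W$ are within distance 2 of each other.

*Step 5: the three claims.* Take the points $p_{x,s}$ with $s\in S^*$ and the copy of $H^*$ in $H^x$, for every $x\in V$. These at most $2\kappa|V|=k$ points hit $\mathcal B$. Here we use that edges are nonempty, so each $R_T$ contains some $H^x_s$. Step 1 and $n>k$ give $\mathrm{OPT}=1$.

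If a nonempty $X$ misses $A_T$, then $d(w_T,X)=3$. This proves item 2.

For item 3, we have $f(X)=0$ if and only if $X=\mathcal D$, and by Step 1, $f(X)\le1$ if and only if $X$ hits $\mathcal B$. If a nonempty $X$ does not hit $\mathcal A$, then $f(X)=3$. If $X$ hits $\mathcal A$ and has a point outside $W$, then $f(X)\le2$ by Step 4. Hence $f(X)=\tilde f(X)$, except possibly when $X\subseteq W$ and $X$ hits $\mathcal A$.

In that case, all points of $X$ are true, so $\Lambda(X)$ has at most one literal of each variable. For any clause, take a test $T$ with this clause and a point $w_{T'}\in X\cap A_T$. As in Step 3, $x_{T'}=x_T$. So the literal $(x_T,\sigma(x_T))$ of the clause lies in $\Lambda(X)$, and $X$ satisfies (C2). ∎

On these instances every nonempty set has ratio at most 3. Theorem 2 shows that no efficient black-box algorithm can be sure of doing any better.

**Theorem 2.** Fix an integer $c\ge1$. Suppose that a polynomial-time black-box algorithm outputs, with probability at least $1/n^{O(1)}$, a set $X$ with
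$$|X|\le ck\quad\text{and}\quad f(X)<3\cdot\mathrm{OPT}$$
on every $k$-center instance with nonzero distances in $\{1,2,3\}$ and $\mathrm{OPT}=1$. Then NP = RP. If the algorithm is deterministic, then P = NP.

*Proof.* Given $\varphi$, construct $\mathcal D$, $k$ and $\tilde f$. Run the algorithm up to its time bound, answering each evaluation by $\tilde f$. Accept if any evaluated set, or the output, is a certificate. This takes polynomial time, and by Lemma 6 it never accepts an unsatisfiable formula.

Let $\varphi$ be satisfiable. Fix random bits for which the algorithm succeeds on the metric of Lemma 7, and use the same bits in the simulation. If the simulation evaluates a certificate, we accept. Otherwise, item 3 of Lemma 7 shows that every answer is correct, so the two runs coincide. The output then has at most $ck$ points and $f$ value below 3. By item 2 it satisfies (C1), and we accept.

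Thus a satisfiable formula is accepted with at least the success probability of the algorithm. Polynomially many repetitions raise this probability to $1/2$. For a deterministic algorithm, one run decides satisfiability. ∎

By Markov's inequality, Theorem 2 also covers algorithms that reach such a set in expected polynomial time, which is the usual form of guarantee for EAs.

## V. Theoretical Analysis of Black-Box Algorithms with More Time

The barrier of Theorem 2 disappears when more computation is allowed. Our tool is Lemma 8, which is Angluin's procedure for finding a term of a monotone DNF formula [17], applied to balls.

**Lemma 8.** Given $r>0$ and $X$ with $f(X)\ge r$, at most $n$ evaluations find a set of the form $B^\circ(v,r)$ that is disjoint from $X$.

*Proof.* Scan the points, and add each to $X$ if $f$ remains at least $r$. The final set $X'$ misses some ball $B^\circ(v,r)$. Every point outside this ball was added when it was scanned. So $\mathcal D\setminus X'=B^\circ(v,r)$. ∎

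The first part of Theorem 3 follows the implicit hitting set method [18]. The second part finds a distribution that gives substantial weight to the surroundings of every optimal center.

**Theorem 3.**

1. A deterministic black-box algorithm with unrestricted running time finds an optimal solution using $O(n^3)$ evaluations.
2. A black-box algorithm with running time $(2k)^kn^{O(1)}$ finds a 2-approximate solution with probability at least $1/2$.

*Proof.* Both algorithms keep the best feasible solution seen so far, its value $r>0$, and a list $\mathcal L$ of balls. They start with an arbitrary $k$-set and an empty list.

(1) While exhaustive search finds a $k$-set $X$ hitting $\mathcal L$, evaluate $X$ and update $r$. Then use Lemma 8 to add to $\mathcal L$ an open ball of radius $r$ disjoint from $X$. This ball is new, and there are at most $n^2$ distinct nonempty open balls. So the loop ends after $O(n^3)$ evaluations. Every listed ball has radius at least the final $r$. If $\mathrm{OPT}<r$, an optimal solution would hit $\mathcal L$, contradicting termination.

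(2) Here $\mathcal L$ contains open balls of radius $r/2$, and is emptied whenever $r$ decreases. Thus $|\mathcal L|\le n$. Each round uses linear programming to find weights $y_u\ge0$ with $y(\mathcal D)=k$ and $y(B)\ge1$ for all $B\in\mathcal L$, where $y(B)=\sum_{u\in B}y_u$. If no such weights exist, then $\mathrm{OPT}\ge r/2$ and we stop. Otherwise, we make two trials.

- **(a)** Draw $k$ points independently from the distribution $y/k$ and evaluate the resulting set. If this decreases $r$, end the round.
- **(b)** Put each $u$ into a set $Z$ independently with probability $1-(2n)^{-2y_u}$. If $Z$ hits $\mathcal L$ and $f(Z)\ge r/2$, use Lemma 8 to add a new ball to $\mathcal L$.

Suppose that $r>2\cdot\mathrm{OPT}$. Let $\{o_1,\dots,o_k\}$ be optimal, and put $B_i=B^\circ(o_i,r/2)$. If $y(B_i)\ge1/2$ for all $i$, then with probability at least $(2k)^{-k}$ the $i$-th draw of trial (a) lies in $B_i$ for every $i$. The drawn set then has value less than $\mathrm{OPT}+r/2<r$.

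Otherwise, $y(B_i)<1/2$ for some $i$, and $Z$ misses $B_i$ with probability at least $1/(2n)$. Each $B\in\mathcal L$ has $y(B\setminus B_i)>1/2$, so $Z$ misses $B\setminus B_i$ with probability at most $1/(2n)$. Hence $Z$ hits all these differences with probability at least $1/2$, independently of $Z\cap B_i$. Trial (b) thus adds a ball with probability at least $1/(4n)$.

The value $r$ takes at most $n^2$ values, and at most $n$ balls are added for each. The expected number of rounds until $r\le2\cdot\mathrm{OPT}$ is therefore at most $n^2(n+1)\max\{(2k)^k,4n\}$. We stop after twice this number and apply Markov's inequality. ∎

Ratio 2 is the natural limit for fixed-parameter time. On instances with distances 1 and 2, a smaller ratio decides Dominating Set, which is W[2]-hard with parameter $k$ [19].

## VI. Theoretical Analysis of Black-Box Algorithms under a Size Limit

The algorithms above evaluate sets that may contain almost all points. Theorem 4 shows that this cannot be avoided. Its lower bound is a needle-in-a-haystack argument as in [8], and needs no complexity assumption.

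**Theorem 4.** Let $2\le k\le b\le n$ with $k<n$, and put $N=\binom n{k-1}/\binom b{k-1}$. Consider black-box algorithms that evaluate only sets of size at most $b$.

1. For every $\alpha\ge1$ and every such algorithm making at most $\tau$ evaluations, there is an instance on which it achieves ratio $\alpha$ with probability at most $(\tau+1)/N$.
2. The (1+1)-EA with restarts achieves ratio 3 with probability at least $1/2$ using $O(k^3n^5N)$ evaluations.

*Proof.* (1) Choose a uniformly random set $Z$ of $k-1$ points. Give two distinct points distance $\alpha+1$ if either lies in $Z$, and distance 1 otherwise. This is a metric with $\mathrm{OPT}=1$, and every nonempty $X\not\supseteq Z$ has $f(X)=\alpha+1$.

Fix the random bits of the algorithm, and answer every nonempty query by $\alpha+1$. The queries and the output form at most $\tau+1$ sets of size at most $b$, none of which depends on $Z$. Each contains $Z$ with probability at most $1/N$. If none does, all answers are correct and the algorithm fails. Averaging gives a fixed $Z$ with the stated bound.

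(2) A uniformly random $b$-subset $F$ contains a fixed optimal $k$-set with probability $\binom bk/\binom nk\ge1/(nN)$. In that case $\mathrm{OPT}_F=\mathrm{OPT}$. By Theorem 1 and Markov's inequality, a run on $F$ with $O(k^3n^4)$ evaluations then succeeds with probability at least $1/2$. The best of $\lceil2nN\rceil$ runs, each with a fresh $F$, succeeds with probability at least $1-1/\mathrm e$. ∎

Since $N\ge(n/b)^{k-1}$, even the limit $b=n/2$ forces $\Omega(2^k)$ evaluations for any finite ratio.

## VII. Conclusion

When only objective values are available, the optimal polynomial-time approximation ratio for $k$-center clustering is 3, unless NP = RP, and a (1+1)-EA attains it. The distances between centers in the fitness function of [3] are therefore exactly what separates ratio 2 from ratio 3. Without them, more computation can compensate: fixed-parameter time gives ratio 2, and unrestricted time gives ratio 1 with polynomially many evaluations.

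Several questions remain open. Our hard instances use general metrics, so the threshold for Euclidean distance may be smaller. Theorem 2 excludes every constant multiple of $k$ centers, but does not determine how fast this multiple must grow before ratio 2 becomes possible. Finally, we have not tried to optimize the bound of Theorem 1, and the exact running time of the (1+1)-EA is unknown.
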